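# Optimal convergence of the Gaussian-smoothed optimal transport distance with dependent samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence guarantees for Gaussian-smoothed optimal transport (GOT) are known to survive weak dependence between the samples. This paper asks how much dependence can help. We minimize the expected GOT cost of the empirical measure over all joint laws of $n$ samples, each having law $P$. For distributions with Gaussian tails the optimum is $n^{-\rho+o(1)}$, and we determine $\rho$ for every transport order $p$ and every smoothing level. The exponent exceeds one and does not depend on the dimension. It has a phase transition at $p=1+\sqrt{1+\sigma^2/v}$, where $v$ is the tail variance. We also find the exact exponents for higher moments of the cost and for the two-moment kernel MMD. For sub-gamma distributions, the best exponent that can be guaranteed is one.

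The main step is to compute the cost of a single outlier when all the other samples are placed so as to cancel it.

## 1 Introduction

Optimal transport is a standard way to measure how well a sample represents a distribution. For probability measures on $\mathbb R^d$ and $p>0$, let
$$\mathcal T_p(P,Q)=\inf\{\mathbb E\|X-Y\|^p: X\sim P,\ Y\sim Q\},$$
and let $\mathcal T_0$ be the total variation distance. Empirical measures converge slowly in these costs when $d$ is large. Goldfeld et al. (2020) showed that the parametric rate is restored by the GOT cost
$$\mathcal T_p^{(\sigma)}(P,Q)=\mathcal T_p(P*\mathcal N_\sigma,\,Q*\mathcal N_\sigma),\qquad \mathcal N_\sigma=\mathcal N(0,\sigma^2I_d).$$

Zhang, Cheng and Reeves (2021) bounded GOT by the maximum mean discrepancy (MMD) of a "two-moment" kernel. This allowed them to treat $P_n=\frac1n\sum_i\delta_{S_i}$ when each $S_i$ has law $P$ and the joint law is arbitrary. They asked how much dependence can be tolerated. We keep their model and ask: *what is the best rate that any joint law can achieve?*

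The constraint on the marginals makes every sample average unbiased. It also forces the sample to visit, occasionally, regions of probability far below $1/n$. A deterministic point set could ignore these regions. We show that these rare visits determine the optimal rate.

Section 2 collects preliminaries. Section 3 studies the cost of an outlier, Section 4 derives the rates, and Section 5 gives numerical values. Proofs are in the appendix.

### 1.1 Overview of Main Results

Let $\mathcal S_n(P)$ be the set of joint laws of $(S_1,\dots,S_n)$ with all marginals equal to $P$.

**Definition 1.** $P$ has *Gaussian tails with variance $v$* if it has a density $f$, and there is a positive definite $\Sigma$ with largest eigenvalue $v$, such that for every $\epsilon>0$,
$$\big|\log f(x)+\tfrac12x^\top\Sigma^{-1}x\big|\le\epsilon\|x\|^2+C_\epsilon,\qquad x\in\mathbb R^d .$$

Examples include nondegenerate Gaussians and their convolutions with compactly supported laws. Posteriors with a Gaussian prior and a Lipschitz log-likelihood, as in logistic regression, also qualify.

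**Theorem 1.** *Let $P$ have Gaussian tails with variance $v$. Fix $p\ge0$ and $\sigma>0$, and put $\tau=\sigma^2/v$. Then*
$$\inf_{\mathcal S_n(P)}\mathbb E\big[\mathcal T_p^{(\sigma)}(P,P_n)\big]=n^{-\rho+o(1)}.$$
*If $p\ge1+\sqrt{1+\tau}$, then $\rho=\sqrt{1+\tau}$. Otherwise $\rho$ is the unique positive solution of*
$$\frac{\rho}{1+\rho}=\Big(1+\frac1\tau\Big)\tanh\theta\,\tanh\frac{r\theta}{1+\rho},\qquad r=\max(p,1),\quad \sinh\theta=\sqrt{\tau/r}.$$

The exponent always exceeds one, and it tends to infinity with $\tau$. For $p=1$, the exponent for independent samples is $1/2$.

Theorem 5 extends this result to all moments of order at least one and to the two-moment MMD. Theorem 6 shows that the gain beyond $1/n$ can disappear as soon as the sub-gamma scale parameter is positive.

### 1.2 Comparison with Previous Work

Later work on GOT has sharpened the rates and weakened the assumptions for independent samples (Nietert et al., 2021; Block et al., 2022; Goldfeld et al., 2024; Cosso et al., 2025; Yang and Zhang, 2026).

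The closest upper bounds that we know for equally weighted points come from kernel thinning (Dwivedi and Mackey, 2024). For sub-exponential targets, it produces $n$ points whose Gaussian-kernel MMD is $1/n$ up to logarithmic factors, in probability. Under Gaussian tails we gain a power of $n$ over this rate, in expectation and with exact marginals, and we show that the power is optimal. Unlike kernel thinning, our construction is not an efficient algorithm.

With freely chosen weights and no marginal constraint, the error can be exponentially small (Wu and Verdú, 2010; Ma et al., 2024). We borrow moment matching and orthogonal-polynomial test functions from that literature. Hermite expansions were applied to GOT by Chen and Niles-Weed (2022).

Using dependence while preserving marginals goes back to antithetic variates (Hammersley and Morton, 1956). Our discretization step, Theorem 4, is related to stochastic quadrature (Haber, 1969), averaging sets (Seymour and Zaslavsky, 1984), balanced sampling (Deville and Tillé, 2004) and complete mixability (Wang and Wang, 2011). We prove the version that we need.

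## 2 Preliminaries

Write $L=\log n$ and $\nu(g)=\int g\,d\nu$. Let $\phi_\sigma$, $q$ and $q'$ be the densities of $\mathcal N_\sigma$, $P*\mathcal N_\sigma$ and $Q*\mathcal N_\sigma$, and put $\Delta=q'-q$. Constants $C$ and factors $n^{o(1)}$ may depend on $P$ and on fixed parameters. They are uniform in the sample, in spatial variables and in Hermite indices.

**Transport inequalities.** Leaving the common mass in place gives, for all $p\ge0$,
$$\mathcal T_p^{(\sigma)}(P,Q)\le C\,V_p^{(\sigma)}(P,Q),\qquad V_m^{(\sigma)}(P,Q):=\int(1+\|z\|)^m|\Delta(z)|\,dz.\tag{1}$$

Next let $p>1$, with conjugate exponent $p'$. Let $g$ be a Gaussian density, and let $q_0,q_1$ be probability densities with finite $p$-th moments and $q_0\ge c_0g$. Then
$$\mathcal T_p(q_0,q_1)^{1/p}\le p\,c_0^{-1/p'}\sup\Big\{\int h\,(q_1-q_0):h\in C_c^\infty,\ \|\nabla h\|_{L^{p'}(g)}\le1\Big\}$$
(Dolbeault et al., 2009; see Goldfeld et al., 2024, Proposition 2.1). The Gaussian Poincaré inequality $\|h-\int hg\|_{L^{p'}(g)}\le C\|\nabla h\|_{L^{p'}(g)}$ (Pisier, 1986) and Hölder's inequality now give
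$$\mathcal T_p(q_0,q_1)\le C_{p,g,c_0}\int|q_1-q_0|^pg^{1-p}.\tag{2}$$

**Kernel MMD.** Let $\kappa$ be the two-moment kernel with bandwidth $\sigma$, any order $p_0>0$ and any parameter $\epsilon_0\in(0,d+2p_0]$. By Zhang et al. (2021, proof of Theorem 2), there are $a_\pm>0$ such that
$$\gamma_\kappa^2(P,Q)=\int\big(a_-\|z\|^{d+2p_0-\epsilon_0}+a_+\|z\|^{d+2p_0+\epsilon_0}\big)\Delta(z)^2\,dz.\tag{3}$$

**Hermite functions.** Let $\psi_j$ be the orthonormal Hermite functions on $\mathbb R$, and let $\psi_\alpha$, $\alpha\in\mathbb N_0^d$, be their tensor products. They satisfy $|\psi_j|\le1$ and $|\psi_j'|\le\sqrt{2j+2}$. Mehler's formula states that, for $t>0$,
$$\sum_\alpha e^{-t|\alpha|}\psi_\alpha(u)\psi_\alpha(w)=C_t\exp\Big(-\frac{\coth t}{2}(\|u\|^2+\|w\|^2)+\frac{u^\top w}{\sinh t}\Big).\tag{4}$$
Taking $u=w$ and replacing $t$ by $2t$ yields
$$|\psi_\alpha(u)|\le C_t\exp\big(t|\alpha|-\tfrac12\|u\|^2\tanh t\big).\tag{5}$$
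The Plancherel–Rotach formula (Szegő, 1975, Theorem 8.22.9) gives, locally uniformly in $t>0$,
$$\log\psi_m(\sqrt{2m}\cosh t)=m(t-\sinh t\cosh t)+o(m).\tag{6}$$

## 3 The Cost of an Outlier

In this section $\Sigma=I_d$, so $\sigma^2=\tau$. Definition 1 places $f$ between multiples of Gaussian densities whose variances are arbitrarily close to one. Hence, uniformly on balls of radius $O(\sqrt L)$,
$$f(x)=n^{o(1)}e^{-\|x\|^2/2},\qquad q(z)=n^{o(1)}e^{-\|z\|^2/(2(1+\tau))}.\tag{7}$$
The corresponding estimates hold for tail probabilities.

For $r\ge1$, define
$$\sinh\theta=\sqrt{\frac\tau r},\qquad\beta=\frac{1-1/r}{1+\tau},\qquad c=\Big(1+\frac1\tau\Big)\tanh\theta,\qquad c'=\Big(\frac1\tau-\beta\Big)\tanh\theta.$$
These parameters satisfy
$$1-\beta\tau=\frac{\cosh^2\theta}{1+\tau},\qquad c=\frac{1+\tau}{r\sinh\theta\cosh\theta},\qquad 1-c\tanh\theta=\frac{\beta}{1-\beta\tau}=\frac{r-1}{r+\tau}.\tag{8}$$
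Put $h_\alpha(x)=e^{\|x\|^2/2}\psi_\alpha(\sqrt c\,x)$. Since $\sqrt{cc'}=\tau^{-1}\sinh\theta$, formula (4) becomes
$$e^{\beta\|z\|^2/2}\phi_\sigma(z-x)=C_0\sum_\alpha e^{-\theta|\alpha|}h_\alpha(x)\,\psi_\alpha(\sqrt{c'}z).\tag{9}$$

For a moment order $\ell\ge1$, define $s>0$ and $\rho(r,\ell)$ by
$$\frac{s}{\ell r\theta}+c\tanh s=1,\qquad 1+\rho(r,\ell)=\frac{\ell r\theta}{s}.\tag{10}$$
The left side of the first equation increases in $s$. The solution is therefore unique, and it is continuous in $(r,\tau)$.

Let $p_\ell>1$ solve $\ell p_\ell(p_\ell-1)=p_\ell+\tau$. By (8), $s<\theta$ when $r<p_\ell$, and $s=\theta$ when $r=p_\ell$. The exponent for transport order $p$ will be
$$\rho_{p,\ell}=\rho\big(\min\{\max(p,1),p_\ell\},\ \ell\big).$$

### 3.1 A Lower Bound

The first result holds for every arrangement of the points. It is linear in the number of outliers, so a joint law cannot escape it by making outliers occur together.

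**Theorem 2.** *Let $d=1$, $p\ge0$, $\ell\ge1$ and $\epsilon>0$. For large $n$ there are an interval $I$ and a number $A$ such that*
$$nP(I)\,e^{-\ell A}\ge n^{-\rho_{p,\ell}-\epsilon},$$
*and every $n$-point empirical measure $Q$ with $N$ points in $I$ satisfies $\mathcal T_p^{(\sigma)}(P,Q)\ge Ne^{-A}$.*

### 3.2 Compensating for an Outlier

For a signed measure $\nu$, let $\|\nu\|_*$ be the sum of the $L^1$ and $L^\infty$ norms of $e^{\beta\|z\|^2/2}(\nu*\phi_\sigma)(z)$.

Fix $1\le r<p_\ell$ and $\delta\in(0,1/4)$, and put $\eta=\delta/(2d)$. The *bulk* $B$ is the union of those cubes of the grid $n^{-\eta}\mathbb Z^d$ that lie in the ball $\{\|x\|^2\le2(1-\delta)L\}$. For large $n$ it contains the ball $\{\|x\|^2\le2(1-2\delta)L\}$. For $x\notin B$, set
$$k(x)=\frac{(1-3\delta)L}{s}-\frac{\|x\|^2}{2\ell r\theta}.$$
Call $x$ *near* if $k(x)\ge0$, and *far* otherwise.

**Theorem 3.** *For large $n$ there are signed measures $\mu_x$ on $B$, measurable in $x\notin B$, such that $\mu_x(B)=1$ and $|\mu_x|\le n^{1-3\delta+o(1)}P$. For near $x$ they satisfy*
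$$\|\delta_x-\mu_x\|_*\le n\,e^{-\theta k(x)}.$$

### 3.3 Unbiased Moment Matching

The compensated bulk must be converted to equally weighted points without introducing bias. Let $\lambda$ be Lebesgue measure on $[0,1]^d$.

**Theorem 4.** *For all $d,K\ge1$ there is $M$ with the following property. Let $\mu$ be a measure on $[-1,2]^d$ with integer mass $N$ and $\mu\ge M\lambda$. Then there are random points $Y_1,\dots,Y_N\in[-1,2]^d$ such that $\mathbb E\sum_i\delta_{Y_i}=\mu$ and, almost surely, $\sum_iu(Y_i)=\mu(u)$ for every polynomial $u$ of degree at most $K$.*

## 4 Convergence Rate

### 4.1 Gaussian Tail Condition

**Theorem 5.** *Let $P$ have Gaussian tails with variance $v$, and put $\tau=\sigma^2/v$. For all $p\ge0$ and $\ell\ge1$,*
$$\inf_{\mathcal S_n(P)}\mathbb E\big[\mathcal T_p^{(\sigma)}(P,P_n)^\ell\big]=n^{-\rho_{p,\ell}+o(1)},\qquad
\inf_{\mathcal S_n(P)}\mathbb E\big[\gamma_\kappa(P,P_n)^\ell\big]=n^{-\rho_{1,\ell}+o(1)}.$$
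*Both rates are achieved by exchangeable samples.*

Theorem 1 is the case $\ell=1$. There $p_1=1+\sqrt{1+\tau}$ and $\rho(p_1,1)=p_1-1$.

**Pairwise dependence.** Zhang et al. (2021, Section 4.3) write $\mathbb E\gamma_\kappa^2$ as its value under independence, which has order $1/n$, plus a sum of pairwise covariances. They describe that sum as non-negative, but it can be negative. Theorem 5 shows that it can cancel the first term up to $n^{-\rho_{1,2}+o(1)}$, and no further.

**Phase transition in the transport order.** The exponent $\rho_{p,1}$ increases strictly on $[1,p_1]$ and is constant afterwards. Below $p_1$, the lower bound measures how well the other points can cancel an outlier. Above $p_1$, it uses only the mass that the smoothed outlier sends into the far tail of $P*\mathcal N_\sigma$. The other points cannot remove that mass.

### 4.2 Sub-gamma Condition

A random vector is sub-gamma with parameters $(v,b)$ if $\log\mathbb Ee^{w^\top X}\le v\|w\|^2/(2(1-b\|w\|))$ whenever $b\|w\|<1$.

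Example 1 of Zhang et al. (2021) is the law $P^b$ of $\sqrt UZ$. Here $Z$ is standard Gaussian, and $U$ is an independent Gamma variable with shape $1/(2b^2)$ and scale $2b^2$. This law is sub-gamma with parameters $(1,b)$, and it tends to the standard Gaussian as $b\to0$.

**Theorem 6.** *For every sub-gamma $P$ and every $p\ge0$,*
$$\inf_{\mathcal S_n(P)}\mathbb E\big[\mathcal T_p^{(\sigma)}(P,P_n)\big]\le n^{-1+o(1)}.$$
*For $P=P^b$ with $b>0$, the infimum is at least $1/(Cn)$.*

The upper bound parallels kernel thinning. Together with Theorem 1, the result shows that the optimal exponent for $P^b$ jumps at $b=0$ in every fixed dimension.

## 5 Numerical Results

The table gives the optimal exponents from (10), to two decimals.

| $\sigma^2/v$ | $\mathbb E\mathcal T_p^{(\sigma)}$, $p\le1$ | $\mathbb E\mathcal T_2^{(\sigma)}$ | $\mathbb E\mathcal T_p^{(\sigma)}$, $p\ge p_1$ | $\mathbb E\gamma_\kappa^2$ | threshold $p_1$ |
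|---|---|---|---|---|---|
| 1 | 1.18 | 1.38 | 1.41 | 2.28 | 2.41 |
| 3 | 1.38 | 1.82 | 2 | 2.59 | 3 |
| 8 | 1.63 | 2.35 | 3 | 3 | 4 |

## 6 Conclusion and Discussion

Under Gaussian tails, we have determined the best polynomial rate of GOT convergence for samples with exact marginals. The exponent balances the probability of an outlier against the cost of cancelling it.

We have not quantified the factor $n^{o(1)}$, which depends on the dimension. The joint law depends on $n$, and Theorem 4 rests on a separation argument. Whether an efficient sampler can reach these exponents remains open.

## Appendix A: The Cost of an Outlier

### A.1 Proof of Theorem 2

Let $r=\min\{\max(p,1),p_\ell\}$ and $\rho=\rho(r,\ell)$. For $A\asymp L$, to be chosen below, put
$$z_*=\sqrt{2(1+\tau)A},\qquad x_*=(1-\beta\tau)z_*.$$
Then $\beta z_*^2/2=A-A/r$.

Write $T=\mathcal T_p^{(\sigma)}(P,Q)$, and let $(Y,Y')$ be an optimal coupling of $q$ and $q'$. For every $p\ge0$ we have $\mathbb P(|Y-Y'|\ge1)\le T$. Hence
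$$\int_{|z|\ge z_*}(q+q')\le2\,\mathbb P(|Y|\ge z_*-1)+T\le n^{o(1)}(e^{-A}+T).\tag{A.1}$$

We will choose $A$ and $I=[x_0,x_0+1]$, independently of $Q$, so that
$$\ell A+x_0^2/2=(1+\rho)(1+\epsilon)L+O(1),\qquad Nn^{\epsilon}\le n^{o(1)}(1+e^AT).\tag{A.2}$$
The first relation gives $nP(I)e^{-\ell A}=n^{-\rho-(1+\rho)\epsilon+o(1)}$. For large $n$ the second gives $2N\le1+e^AT$, and so $T\ge Ne^{-A}$ because $N$ is an integer. After rescaling $\epsilon$, this proves the theorem.

**Case $p\ge p_\ell$.** Here $1+\rho=\ell r$ and $\beta/(1-\beta\tau)=1/(\ell r)$. Completing the square gives
$$\frac{\beta z_*^2}2-\frac{(z_*-x_*)^2}{2\tau}=\frac{x_*^2}{2\ell r},\qquad\text{so}\qquad A-\frac{(z_*-x_*)^2}{2\tau}=\frac{\ell A+x_*^2/2}{1+\rho}.$$
Take $x_0=x_*$, and choose $A$ so that the last quantity equals $(1+\epsilon)L$. Each point in $I$ contributes at least
$$n^{-1-o(1)}e^{-(z_*-x_*)^2/(2\tau)}=n^{\epsilon-o(1)}e^{-A}$$
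to the left side of (A.1). This proves (A.2).

**Case $p<p_\ell$.** Now $r=\max(p,1)$ and $s<\theta$. Let $k=2m\asymp L$ be an even integer and take $A=r\theta k$. Let $\nu$ be the restriction of $Q-P$ to $[-x_*,x_*]$, and put $\nu_{\rm out}=Q-P-\nu$.

*Step 1: Hermite moments.* We claim that
$$|\nu(h_j)|\le n^{o(1)}(1+e^AT),\qquad 0\le j\le k.\tag{A.3}$$
Put $g_j(z)=e^{\beta z^2/2}\psi_j(\sqrt{c'}z)$. By (9) and orthogonality,
$$\nu(h_j)=Ce^{\theta j}\int g_j\,(\nu*\phi_\sigma).$$
Since $e^{\theta j}\le e^{A/r}$, it suffices to bound the integral by $n^{o(1)}D$, where
$$D=e^{-A/r}(1+e^AT)=e^{\beta z_*^2/2}(e^{-A}+T).$$

Let $\chi$ be the piecewise linear cutoff that equals $1$ on $\{|z|\le z_*\}$ and $0$ on $\{|z|\ge z_*+1\}$. Then
$$\nu*\phi_\sigma=\chi\Delta-\chi\,(\nu_{\rm out}*\phi_\sigma)+(1-\chi)(\nu*\phi_\sigma).\tag{A.4}$$
The function $z\mapsto e^{\beta z^2/2}\phi_\sigma(z-x)$ is a multiple of a Gaussian density with fixed variance and center $x/(1-\beta\tau)$. Let $S=\{z_*\le|z|\le z_*+1\}$.

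- If $|x|\le x_*$, the center lies in $[-z_*,z_*]$. The integral over $\{|z|\ge z_*\}$ is then at most $C$ times the integral over $S$.
- If $|x|>x_*$, the center lies outside $[-z_*,z_*]$. The integral over $\{|z|\le z_*+1\}$ is then at most $C$ times the integral over $S$.

The last two terms of (A.4) therefore contribute at most $C\int_Se^{\beta z^2/2}(q+q')$. By (A.1), this is at most $n^{o(1)}D$.

The first term contributes $\mathbb E[g(Y')-g(Y)]$, where $g=\chi g_j$ satisfies
$$|g(z)|+|g'(z)|\le n^{o(1)}e^{\beta z^2/2}\,1_{\{|z|\le z_*+1\}}.$$
The event $|Y-Y'|\ge1$ contributes at most $2\|g\|_\infty T\le n^{o(1)}D$. On its complement,
$$|g(Y')-g(Y)|\le n^{o(1)}|Y-Y'|\,e^{\beta Y^2/2}\,1_{\{|Y|\le z_*+2\}}.$$
The contribution of the complement is thus at most $n^{o(1)}T^{1/r}$. For $p\le1$, this holds because $\beta=0$ and the cost dominates distances below one. For $p>1$, it follows from Hölder's inequality, $p'\beta=1/(1+\tau)$ and (7). Finally, $T^{1/r}\le D$, which proves (A.3).

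*Step 2: a non-negative test function.* Let
$$F(x)=e^{x^2/2}\,\psi_m\big(\sqrt{c/2}\,x\big)^2.$$
The function $\psi_m(u/\sqrt2)^2$ is a polynomial of degree $k$ times $e^{-u^2/2}$. Its squared $L^2$ norm is at most $\sqrt2$. Thus $F=\sum_{j\le k}b_jh_j$ with $\sum_j b_j^2\le\sqrt2$.

By (7), $\int_{-x_*}^{x_*}F\,dP\le n^{o(1)}$. Hence (A.3) gives
$$\int_{[-x_*,x_*]}F\,dQ\le n^{o(1)}(1+e^AT).\tag{A.5}$$

Define $x_0>0$ by $x_0^2/2=(k/c)\cosh^2s$. By (8),
$$x_*^2/2=(k/c)\cosh^2\theta\cdot\theta\coth\theta.$$
Since $s<\theta$ and $\theta\coth\theta>1$, we have $I\subset[-x_*,x_*]$ for large $n$. By (6) and then (10), uniformly on $I$,
$$\log F=ks+\frac{x_0^2}{2}(1-c\tanh s)+o(L)=\frac{\ell A+x_0^2/2}{1+\rho}+o(L).$$
The last fraction is a fixed positive multiple of $k$. Choose $k$ so that it equals $(1+\epsilon)L+O(1)$. Since $F\ge0$, inequality (A.5) gives (A.2). ∎

### A.2 Proof of Theorem 3

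For far $x$, take $\mu_x=P(\cdot\mid B)$. Now let $x$ be near, and write $k=k(x)$. By (5) with $t=s$, together with (10),
$$|h_\alpha(x)|\le Cn^{1-3\delta}e^{s(|\alpha|-k)}\qquad\text{for all }\alpha.\tag{A.6}$$
Since $\|x\|^2\ge2(1-2\delta)L$, equation (10) also gives
$$sk\le(1-2\delta)L\,c\tanh s-\delta L.$$
Applying (5) again, we find
$$\int_{B^c}\psi_\alpha(\sqrt c\,y)^2\,dy\le n^{-2\delta+o(1)}\qquad\text{for }|\alpha|\le k.$$
There are $O(L^d)$ such indices. The Gram matrix of these functions in $L^2(B)$ is therefore $c^{-d/2}I+o(1)$ in operator norm.

It follows that there is a measure
$$w_x(dy)=1_B(y)\,e^{-\|y\|^2/2}\sum_{|\alpha|\le k}b_\alpha\psi_\alpha(\sqrt c\,y)\,dy,\qquad\sum_\alpha|b_\alpha|\le n^{1-3\delta+o(1)},$$
with $w_x(h_\alpha)=h_\alpha(x)$ for $|\alpha|\le k$. By (7), $|w_x|\le n^{1-3\delta+o(1)}P$. By Cauchy–Schwarz, $|w_x(h_\alpha)|\le n^{1-3\delta+o(1)}$ for every $\alpha$.

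For any $t\in(0,\theta-s)$, inequality (5) gives $\|\psi_\alpha\|_1+\|\psi_\alpha\|_\infty\le C_te^{t|\alpha|}$. Combining this with (9) and (A.6),
$$\|\delta_x-w_x\|_*\le C_t\,n^{1-3\delta+o(1)}\sum_{|\alpha|>k}e^{-(\theta-t)|\alpha|}e^{s(|\alpha|-k)}.$$
Since $k=O(L)$ and $t$ is arbitrarily small,
$$\|\delta_x-w_x\|_*\le n^{1-3\delta+o(1)}e^{-\theta k}.$$

It remains to correct the mass. We have $|1-w_x(B)|\le\|\delta_x-w_x\|_*$. Also $\|P(\cdot\mid B)\|_*\le2\|P\|_*<\infty$, because $\beta<1/(1+\tau)$. Thus
$$\mu_x=w_x+(1-w_x(B))\,P(\cdot\mid B)$$
has the stated properties. ∎

### A.3 Proof of Theorem 4

A *configuration* is a finite sum of unit point masses. We use two facts about a positive measure $\mu$ of integer mass $N$ on a compact set.

**(R) Rounding.** Let $u=(u_1,\dots,u_D)$ and $g$ be continuous. There are a measure $\bar\mu$ and a configuration $\hat\mu$, both of mass $N$, such that
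$$\bar\mu(u)=\mu(u),\qquad|\hat\mu-\bar\mu|(\mathbb R^d)\le2(D+2),\qquad\hat\mu(g)\le\mu(g).$$
Indeed, Carathéodory's theorem gives $\bar\mu$ with at most $D+2$ atoms and the same integrals of $1$, $u$ and $g$. Round its weights down, and place the leftover mass on the atom where $g$ is smallest.

**(S) Separation.** Let $\mathcal C$ be a weakly compact set of configurations of mass $N$. Suppose that for each continuous $g$, some $\hat\mu\in\mathcal C$ has $\hat\mu(g)\le\mu(g)$. Then $\mu$ is the mean of a random element of $\mathcal C$. This follows from the Hahn–Banach theorem, since such means form a compact convex set.

Now let $u$ list the nonconstant monomials of degree at most $K$, centered so that $\lambda(u)=0$. On $[-1,2]^d$, fact (R) gives $\|\hat\mu(u)-\mu(u)\|\le C_1$, where $C_1>0$ depends only on $d$ and $K$.

*Step 1: sums of uniform points.* Let $U_i$ be independent with law $\lambda$. We claim that, for some $J$, the law of $\sum_{i\le J}u(U_i)$ dominates a positive multiple of Lebesgue measure on the centered ball of radius $2C_1$.

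No nontrivial linear combination of the $u_j$ is constant. So the partial derivatives of $u$ at points of $(0,1)^d$ span $\mathbb R^D$, and the map $(x_i)\mapsto\sum_{i\le D}u(x_i)$ is a submersion at some interior point. The law of $\sum_{i\le D}u(U_i)$ therefore dominates a multiple of Lebesgue measure on some ball. Some convolution power does so on a ball of radius $4C_1$. Call its center $y_0$.

The origin is interior to the convex hull of $u([0,1]^d)$, because a nonzero polynomial with mean zero changes sign. Hence, for a large integer $J'$, the vector $-y_0$ is the integral of $u$ against a measure of mass $J'$ on $[0,1]^d$. By (R) and continuity, $\sum_{i\le J'}u(U_i)$ lies within $2C_1$ of $-y_0$ with positive probability. Adding this independent sum proves the claim.

*Step 2: correcting a bounded error.* Let $\|y\|\le C_1$, and draw $W$ uniformly from the centered ball of radius $C_1$. Draw one block of $J$ points from the conditional law of $(U_i)_{i\le J}$ given $\sum_i u(U_i)=W$. Draw a second block given $\sum_i u(U_i)=y-W$.

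By Step 1, each block has law at most $C\lambda^{\otimes J}$. We obtain a random configuration $\zeta$ of mass $2J$ with
$$\zeta(u)=y\ \text{ almost surely},\qquad\mathbb E\zeta\le C_2\lambda,$$
where $C_2$ does not depend on $y$.

*Step 3: removing the bias.* Take $M=4J+C_2$. Let $\mathcal C$ be the set of configurations on $[-1,2]^d$ with mass $N$ and $\hat\mu(u)=\mu(u)$. We verify the hypothesis of (S).

Subtracting from $g$ a polynomial of degree at most $K$ does not affect the required inequality. So assume that $0$ is a best such approximation to $g$ in $L^1(\lambda)$, and put $\omega=\lambda(|g|)$. By duality there is a function $w$ with $|w|\le1$, orthogonal to these polynomials, such that $\lambda(wg)=\omega$. Define
$$\mu'=\mu-2J\lambda-(2J+C_2)\,w\lambda .$$
This is a positive measure of mass $N-2J$, and it satisfies
$$\mu'(u)=\mu(u),\qquad\mu'(g)\le\mu(g)-C_2\omega.$$

Round $\mu'$ by (R), and correct the error in $u$ by Step 2. Since $\mathbb E\zeta(g)\le C_2\omega$, some realization gives an element $\hat\mu\in\mathcal C$ with $\hat\mu(g)\le\mu(g)$. ∎

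The admissible laws form a nonempty compact set whose graph is closed in $\mu$. They can therefore be selected measurably in $\mu$.

## Appendix B: Convergence Rate

If $n$ random points satisfy $\mathbb EP_n=P$, a uniformly random permutation of them is exchangeable and has marginals $P$. For the upper bounds it is therefore enough to construct unbiased empirical measures.

### B.1 Proof of Theorem 5

**Lower bound for GOT.** Project onto a top eigenvector of $\Sigma$ and divide by $\sqrt v$. This increases the cost by at most a constant factor. The projected law has Gaussian tails with variance one, and the smoothing variance becomes $\tau$.

The count $N$ in Theorem 2 satisfies $N^\ell\ge N$, and $\mathbb EN=nP(I)$ under every law in $\mathcal S_n(P)$. Taking expectations gives the lower bound.

**Reduction of the upper bound.** The map $\Sigma^{-1/2}$ changes the noise covariance to $\sigma^2\Sigma^{-1}\succeq\tau I_d$. Invertible linear maps and additional Gaussian smoothing increase $\mathcal T_p$ and $V_m$ by at most constant factors. We may therefore assume $\Sigma=I_d$.

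Fix $r$ with $1\le r\le\max(p,1)$ and $r<p_\ell$, and write $\rho=\rho(r,\ell)$. We prove the upper bound with this exponent. When $p\ge p_\ell$, the theorem follows by letting $r\uparrow p_\ell$.

**The tail points.** Put $N_0=nP(B^c)\le n^{2\delta+o(1)}$. Draw $N\in\{\lfloor N_0\rfloor,\lceil N_0\rceil\}$ with mean $N_0$. Then draw $X_1,\dots,X_N$ independently from $P(\cdot\mid B^c)$. Define
$$\xi=\sum_{i\le N}\delta_{X_i}-nP|_{B^c},\qquad\mu=nP|_B-\int\mu_x\,d\xi(x).$$
We have $\mathbb E\xi=0$, $\mathbb E|\xi|\le2nP$ and $|\xi|(\mathbb R^d)\le2N_0+1$. By Theorem 3, for large $n$,
$$\mu(B)=n-N,\qquad\mathbb E\mu=nP|_B,\qquad\mu\ge\tfrac n2P|_B .$$
In particular, $\mu$ has density at least $n^{\delta-o(1)}$ on $B$. Each grid cube has volume $n^{-\delta/2}$.

**The bulk points.** The cubes of $B$ are connected through their faces, since moving a cube toward the origin keeps it in the ball. Choose a rooted spanning tree and process it from the leaves.

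Each non-root cube passes to its parent a fraction of its own part of $\mu$, of mass less than one. The fraction is chosen so that the mass it retains, including what it has received, is an integer. The root then also has integer mass.

After rescaling, each resulting piece satisfies the hypotheses of Theorem 4 for any fixed $K$ and large $n$. This gives a configuration $\hat\mu$ of mass $n-N$ whose conditional mean is $\mu$. Taylor expansion of $x\mapsto\phi_\sigma(\cdot-x)\in L^1$ on each piece yields
$$\|(\hat\mu-\mu)*\phi_\sigma\|_1\le Cn^{1-\eta(K+1)}.$$
Choose $K$ with $\eta(K+1)\ge\rho$.

**The error.** The empirical measure $P_n=\frac1n(\hat\mu+\sum_i\delta_{X_i})$ has mean $P$, and
$$P_n-P=\frac1n\int(\delta_x-\mu_x)\,d\xi(x)+\frac{\hat\mu-\mu}n.$$
Let $\nu_1$ be the part of the first term that comes from near $x$, and put $\nu_2=P_n-P-\nu_1$. Write $\Delta_i=\nu_i*\phi_\sigma$.

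By the definition of $k$ and (10),
$$e^{-\ell r\theta k(x)}=n^{-(1-3\delta)(1+\rho)}e^{\|x\|^2/2}.$$
Theorem 3, Hölder's inequality and (7) therefore give
$$\mathbb E\|\nu_1\|_*^{\ell r}\le(2N_0+1)^{\ell r-1}\,2n\int_{\rm near}e^{-\ell r\theta k(x)}\,dP(x)\le n^{-\rho+C\delta},\tag{B.1}$$
where $C$ does not depend on $\delta$.

Also $P(\text{far})\le n^{-(1-3\delta)(1+\rho)+o(1)}$, and
$$\|\Delta_2\|_1\le\frac{2|\xi|(\text{far})}n+Cn^{-\rho}.$$
The right side is bounded by a constant, so
$$\mathbb E\|\Delta_2\|_1^\ell\le C\,\mathbb E\|\Delta_2\|_1\le n^{-\rho+C\delta}.\tag{B.2}$$

**From norms to transport.** Take $Q=P_n$, so that $\Delta=\Delta_1+\Delta_2$. Fix $m\ge p$, and let
$$U=\{\|z\|^2\le M'L\},\qquad R=\int_{U^c}(1+\|z\|)^m(q+q').$$
Jensen's inequality and $\mathbb Eq'=q$ give $\mathbb ER^\ell\le n^{-\rho}$ for a large constant $M'$.

If $r=1$, then
$$V_m^{(\sigma)}(P,P_n)\le n^{o(1)}\big(\|\nu_1\|_*+\|\Delta_2\|_1\big)+R.$$
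By (B.1) and (B.2),
$$\mathbb E\,V_m^{(\sigma)}(P,P_n)^\ell\le n^{-\rho(1,\ell)+C\delta}.\tag{B.3}$$
Inequality (1) completes this case.

Now suppose $1<r\le p$. Since $r\beta=(r-1)/(1+\tau)$, estimate (7) gives
$$J:=\int_U|\Delta_1|^rq^{1-r}\le n^{o(1)}\|\nu_1\|_*^r.$$
Let
$$G=\{z\in U:|\Delta_1(z)|\le q(z)/4\},\qquad H=4^{r-1}J+\|\Delta_2\|_1+R.$$
Then $\|\Delta-\Delta_11_G\|_1\le H$. Because $\int\Delta=0$, this implies $|\int_G\Delta_1|\le H$. Define
$$q''=q+\Delta_11_G-a\,q1_U,\qquad a=\frac{\int_G\Delta_1}{\int_Uq}.$$
We have $|a|\le\min(1/4,2H)$, so $q''$ is a probability density. Using $p\ge r$ and $|\Delta_1|\le q$ on $G$, we obtain
$$\int(1+\|z\|)^p|q'-q''|\le n^{o(1)}H,\qquad\int|q''-q|^pq^{1-p}\le CH.$$
As in (1), the first bound gives $\mathcal T_p(q',q'')\le n^{o(1)}H$.

To use the second, let $g$ be the centered Gaussian density with covariance $\frac{1+\tau}{1+\epsilon}I_d$. Then $q\ge c_\epsilon g$ everywhere. On $U$, which supports $q''-q$, we have $g\ge n^{-\epsilon M'-o(1)}q$. Since $\epsilon>0$ is arbitrary, (2) gives $\mathcal T_p(q,q'')\le n^{o(1)}H$.

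The triangle inequality for $\mathcal T_p^{1/p}$ now yields
$$\mathbb E\,\mathcal T_p^{(\sigma)}(P,P_n)^\ell\le n^{o(1)}\,\mathbb EH^\ell\le n^{-\rho+C\delta}.$$
Letting $\delta\downarrow0$ proves the assertion for GOT.

**Kernel MMD.** We return to the original coordinates. For $\sigma'<\sigma$, equation (3) and Young's inequality with a polynomial weight give $\gamma_\kappa\le CV_m^{(\sigma')}$ for large $m$. The upper bound follows from (B.3) by letting $\sigma'\uparrow\sigma$.

For the lower bound, (3) and Cauchy–Schwarz give
$$\int\|z\|^{p_0}|\Delta|\le C\gamma_\kappa.$$
The Fourier transform of $\Delta$ at $w$ is bounded by $\min(\|\Delta\|_1,\,2e^{-\sigma^2\|w\|^2/2})$. Splitting the inversion integral at $\|w\|=L$ gives
$$\|\Delta\|_\infty\le CL^d\|\Delta\|_1+Ce^{-\sigma^2L^2/4}.$$
Use this estimate on the centered ball of radius $c_1/L$, with $c_1$ small, and the weighted estimate outside that ball. The result is
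$$\|\Delta\|_1\le CL^{p_0}\gamma_\kappa+Ce^{-\sigma^2L^2/4}.$$
The last term is smaller than every power of $1/n$. The lower bound for $\mathcal T_0^{(\sigma)}=\frac12\|\Delta\|_1$ therefore transfers to $\gamma_\kappa$. ∎

### B.2 Properties of the Exponent

Take $\ell=r=1$, so that $c=\coth\theta$. At $s=\theta/2$ the left side of the first equation in (10) exceeds one. Hence $\rho_{1,1}>1$. The inequality $\tanh s<s$ gives
$$\rho_{1,1}<\theta\coth\theta<\cosh\theta=\sqrt{1+\tau}.$$

If $\rho_{1,1}$ stayed bounded along a sequence $\tau\to\infty$, the right side of the equation in Theorem 1 would tend to one. This is impossible, so $\rho_{1,1}\to\infty$.

The upper bound proved with parameter $r$ applies to every $p\ge r$. Thus $\rho_{p,1}$ is nondecreasing in $p$. On $[1,p_1]$ it is real analytic, by the implicit function theorem, and its values at the endpoints differ. It is therefore strictly increasing there.

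### B.3 Proof of Theorem 6

**Upper bound.** Choose a closed centered ball $\Omega$ of radius $O(L)$ with $\int_{\Omega^c}(1+\|x\|)^p\,dP\le1/n$. Put $\mu=nP(\cdot\mid\Omega)$. Fix $\eta>0$ and $K$ with $\eta(K+1)\ge1$.

Take a continuous partition of unity on $\Omega$ at scale $n^{-\eta}$. Let $u$ list the products of its members with the monomials of degree at most $K$. There are $D=n^{\eta d+o(1)}$ such functions.

By (R) and Taylor expansion, for each continuous $g$ there is a configuration $\hat\mu$ of mass $n$ on $\Omega$ with
$$\hat\mu(g)\le\mu(g),\qquad V_p^{(\sigma)}(\mu/n,\hat\mu/n)\le n^{-1+\eta d+o(1)}.$$
The second bound is uniform in $g$ and defines a compact set of configurations. By (S), a random element of this set has mean $\mu$.

Use that configuration with probability $P(\Omega)$. Otherwise, place all $n$ points at a single draw from $P(\cdot\mid\Omega^c)$. Then $\mathbb EP_n=P$, and
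$$\mathbb EV_p^{(\sigma)}(P,P_n)\le n^{-1+\eta d+o(1)}.$$
Apply (1) and let $\eta\downarrow0$.

**Lower bound.** Project onto the first coordinate. Its moment generating function is $(1-b^2w^2)^{-1/(2b^2)}$, so it is a difference of two independent Gamma variables.

A Gamma survival function satisfies $G(t+1)\ge aG(t)$ for some $a\in(0,1)$ and all real $t$. Adding an independent variable preserves this property. It therefore holds for the survival function $G$ of the smoothed coordinate.

Let $H$ be the corresponding survival function for any $n$-point empirical measure. Let $T$ be its GOT cost and $t$ its largest projected point. Then
$$H(t)\ge\frac1{2n},\qquad H(t+j)\le e^{-j^2/(2\sigma^2)}H(t)\quad\text{for }j\ge0.$$
An optimal coupling moves mass at most $T$ by a distance of one or more. Hence, for integers $j\ge0$,
$$H(t)\le G(t-1)+T\le a^{-j-2}G(t+j+1)+T\le a^{-j-2}\big(H(t+j)+T\big)+T.$$
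Fix $j$ so that $a^{-j-2}e^{-j^2/(2\sigma^2)}\le1/2$. Then $H(t)\le CT$, and so $T\ge1/(2Cn)$. ∎
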